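\documentclass[a4paper,reqno]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.5cm]{geometry}
\usepackage{hyperref}
\numberwithin{equation}{section}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\F}{\mathbb{F}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\m}{\mathfrak{m}}
\newcommand{\n}{\mathfrak{n}}
\newcommand{\s}{\mathfrak{s}}
\newcommand{\mC}{\mathcal{C}}
\newcommand{\mF}{\mathcal{F}}
\newcommand{\mS}{\mathcal{S}}
\newcommand{\qb}[2]{\genfrac{[}{]}{0pt}{}{#1}{#2}_q}
\DeclareMathOperator{\Aut}{Aut}
\DeclareMathOperator{\End}{End}
\DeclareMathOperator{\Hom}{Hom}
\DeclareMathOperator{\Ext}{Ext}
\DeclareMathOperator{\Tor}{Tor}
\DeclareMathOperator{\GL}{GL}
\DeclareMathOperator{\soc}{soc}
\DeclareMathOperator{\df}{def}

\title{\textbf{On the Minimum Distance of Random Codes\\ over Finite Commutative Local Frobenius Rings}}
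\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study a code drawn uniformly from all linear codes of length $n$ and size $|R|^k$ over a finite commutative local Frobenius ring $R$ that is not a chain ring. If every ideal of $R$ is generated by two elements, the relative Hamming distance does not concentrate. We find its limit law at every rate in $(0,1)$, and we find the density of MDS codes for growing residue field. If some ideal needs three generators, almost all long codes stay below the Gilbert--Varshamov bound of the residue field. At rates above $1-1/s$, where $s$ is the length of $R$, their minimum distance is sublinear, and it equals one if the maximal ideal needs at least three generators.
\end{abstract}

\section{Introduction}
How well a randomly chosen code performs is one of the oldest questions in coding theory. Over a finite field, the relative distance of a long random linear code concentrates at the Gilbert--Varshamov (GV) bound \cite{fan,hao}, and Maximum Distance Separable (MDS) codes are dense when the field grows. Similar thresholds hold for other metrics \cite{GHRW,GR}. Byrne, Horlemann, Khathuria and Weger \cite{BHKW} took these questions to finite chain rings and showed that free codes form a positive proportion of all codes of their size. Building on this, Horlemann, Weger and Willenborg \cite{HWW} studied the density of free codes with large distance. They found a behaviour close to that over fields, and noted that their approach extends to principal ideal rings.

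The natural alphabets for ring-linear codes are the Frobenius rings, over which the MacWilliams theorems hold \cite{wood}. Many of those in use, such as $\Z_4+u\Z_4$ and $\F_2[u_1,\dots,u_m]/(u_1^2,\dots,u_m^2)$ \cite{DYK,YK}, are not principal. We show that random codes over such rings behave very differently. Let $R$ be a finite commutative local Frobenius ring of size $q^s$ with residue field $\F_q$, and let $\nu(R)$ be the largest number of generators needed by an ideal. Choose a code uniformly among all submodules of $R^n$ of size $|R|^k$, where $k/n\to\rho\in(0,1)$, and let $d$ be its minimum Hamming distance. For chain rings, that is for $\nu(R)=1$, the ratio $d/n$ tends to the GV value $h_q^{-1}(1-\rho)$, where $h_q$ is the $q$-ary entropy. Our main result, Theorem~\ref{thm:main}, treats all other $R$.
\begin{itemize}
\item If $\nu(R)=2$, then $d/n$ converges in distribution to
\[h_q^{-1}\big(1-\rho-\min\{\rho,1-\rho\}\,U^{1/\tau}\big),\]
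where $U$ is uniform on $[0,1]$ and $\tau\ge1$ is an explicit invariant of $R$.
\item If $\nu(R)\ge3$, then with high probability $d/n$ stays a constant below the GV value. If in addition $\rho>1-1/s$, then $d/n$ tends to $0$ in probability, and $d=1$ with high probability when the maximal ideal needs at least three generators.
\end{itemize}
For $\nu(R)=2$ we also count the codes asymptotically. Moreover we show that, as $q\to\infty$ with $s,\tau,n,k$ fixed, the density of MDS codes tends to $\binom{\min\{k,n-k\}+\tau}{\tau}^{-1}$.

The known counts over chain rings and principal ideal rings \cite{BHKW,DS,HL} rest on the classification of modules, which is not available here. The closest results that we know are geometric. The varieties of modules over $K[x,y]/(x^2,y^2)$ have many components of the same dimension \cite{levy,RRS}, and this is the counterpart of our count in the case $s=4$. Huang and Jiang \cite{HJ} count finite modules over the curve singularities $y^2=x^n$, and Huang \cite{huang} treats $\F_q[x,y]/(x^b)$. As in these last two works, we weight modules by their automorphisms, following Cohen and Lenstra. For $\nu(R)=2$ we pass from $R$ to a smaller ring, by a finite analogue of the construction of Bass for one-dimensional rings with two-generated ideals \cite{bass}. For $\nu(R)\ge3$ we compare modules of nearby lengths and use the structure of free resolutions in small codimension \cite{AB,eis,wiebe}.

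\section{Preliminaries}
All rings are commutative. Modules over finite rings are finite, and sums over modules run over isomorphism classes. We write $M^\vee$ for the character module of $M$. A finite ring $S$ is \emph{Frobenius} if $S^\vee\cong S$, that is, if $S$ has a character that is trivial on no non-zero ideal. Free $S$-modules are then injective. For standard commutative algebra we refer to \cite{BH}.

Throughout, $R$ is a finite local Frobenius ring with maximal ideal $\m$, residue field $\F_q$ and size $q^s$. We put
\[\lambda(M)=\log_q|M|,\qquad \mu(M)=\dim M/\m M,\qquad \sigma(M)=\dim\soc M=\mu(M^\vee),\]
and $\beta_i(M)=\dim\Tor_i^R(M,\F_q)$. Thus $\sigma(R)=1$, and $\nu(R)$ is the maximum of $\mu(J)$ over all ideals $J$. Let $\eta_a=\prod_{i=1}^a(1-q^{-i})$ and $\eta=\lim_a\eta_a>1/4$, with $1/\eta_a=0$ for $a<0$. We have $|\GL_a(\F_q)|=q^{a^2}\eta_a$ and $q^{b(a-b)}\le\qb ab\le\eta^{-1}q^{b(a-b)}$ for $0\le b\le a$. The probability that $a$ uniform elements generate $M$ is denoted by $p_a(M)$. Over $R$ it equals $\eta_a/\eta_{a-\mu(M)}$.

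\begin{lemma}\label{lem:count}
Let $M$ be a module over a finite Frobenius ring $S$.
\begin{itemize}
\item[(i)] $S^n$ has $|M|^np_n(M)/|\Aut M|$ submodules with quotient isomorphic to $M$, and $|M|^np_n(M^\vee)/|\Aut M|$ submodules isomorphic to $M$.
\item[(ii)] There are $|M|^{a+b}p_a(M)p_b(M^\vee)/|\Aut M|$ matrices in $S^{b\times a}$ with column space isomorphic to $M$.
\end{itemize}
\end{lemma}
\begin{proof}
There are $|M|^ap_a(M)$ surjections $S^a\to M$ and, by duality, $|M|^bp_b(M^\vee)$ injections $M\to S^b$. The objects to be counted are the orbits of the free action of $\Aut M$ on surjections, on injections, and on pairs of both.
\end{proof}

An $R$-module is \emph{stable} if it has no non-zero free summand, or equivalently if $\soc R$ annihilates it. Every module is the direct sum of a free module and its \emph{stable part}. For stable $M$, let $\Omega M$ be the kernel of a minimal free cover and $\Omega^{-1}M$ the cokernel of an injective hull. These operations are mutually inverse bijections on stable modules. With $\ell_i=\ell_i(M)=\lambda(\Omega^iM)/s$ for $i\in\Z$, we have
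\begin{equation}\label{eq:ell}
\beta_i(M)=\ell_i+\ell_{i+1}\quad(i\ge0),\qquad \sigma(M)=\ell_{-1}+\ell_0,\qquad \ell_{i\pm1}\le s\ell_i .
\end{equation}
The \emph{mass} of a module $M$, and of a set $\mF$ of modules, is
\[w(M)=\frac{q^{\lambda(M)^2/s}}{|\Aut M|},\qquad w(\mF)=\sum_{M\in\mF}w(M).\]

\begin{lemma}\label{lem:mass}
\begin{itemize}
\item[(i)] We have $|\Aut(N\oplus M)|\le|\Aut N|\,|\End M|\,|\Hom(M,N)|\,|\Hom(N,M)|$. If $M$ and $N$ have no common indecomposable summand, equality holds with $\Aut M$ in place of $\End M$.
\item[(ii)] If $M$ is stable, then $w(R^r\oplus M)=w(M)/\eta_r$ and $w(\Omega M)=w(M)$.
\end{itemize}
\end{lemma}
\begin{proof}
Modulo its radical, an endomorphism ring is a product of matrix rings over finite fields, whose sizes are the multiplicities of the indecomposable summands. The proportion of units is therefore multiplicative over distinct summands and decreases with the multiplicities. This gives (i), and with it the first formula in (ii). Let $a=\mu(M)=\sigma(\Omega M)$. A submodule of $R^a$ has quotient $M$ exactly when it is isomorphic to $\Omega M$. So Lemma~\ref{lem:count} gives $|M|^a/|\Aut M|=|\Omega M|^a/|\Aut\Omega M|$, and we conclude from $\lambda(M)+\lambda(\Omega M)=sa$.
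\end{proof}

A \emph{code} is a submodule of $R^n$. For $0<k<n$ we put $\kappa=\min\{k,n-k\}$ and let $T(n,k)$ be the number of codes of size $|R|^k$. A \emph{random code} is drawn uniformly from these, and densities refer to the same set. Among them, $F(n,k)=q^{sk(n-k)}\eta_n/(\eta_k\eta_{n-k})$ are free. If $M$ is stable and $\lambda(M)=sj$ with $0\le j\le k$, then by the two lemmas the number of codes isomorphic to $R^{k-j}\oplus M$ is
\begin{equation}\label{eq:codes}
F(n,k)\,w(M)\,\frac{\eta_k\,\eta_{n-k}}{\eta_{k-j}\,\eta_{n-k+j-\sigma(M)}}.
\end{equation}
A code $\mC$ lies in a free code of rank $\sigma(\mC)$, its injective hull. In particular $\sigma(\mC)\ge k$. For the distances considered in \cite{HWW}, only $\sigma(\mC)$ matters.

\begin{lemma}\label{lem:socle}
Let $D$ be a translation-invariant distance on $R^n$ that does not increase under scalar multiplication. Then a non-zero code $\mC$ and its socle have the same minimum distance. If $\mC$ is random then, given $\sigma(\mC)$, its socle is a uniform subspace of $(\soc R)^n\cong\F_q^n$ of that dimension.
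\end{lemma}
\begin{proof}
Every non-zero codeword has a non-zero multiple in the socle. The group $\GL_n(R)$ preserves the law of $\mC$ and is transitive on the subspaces of $(\soc R)^n$ of each dimension.
\end{proof}

\section{Counting Modules when $\nu(R)=2$}
\begin{lemma}\label{lem:xy}
We have $\nu(R)=2$ if and only if $\mu(\m)=2$ and $\mu(\m^2)\le2$. In this case $\m$ has generators $x,y$ with $x^2=\alpha_1xy+\alpha_0y^2$ for some $\alpha_0,\alpha_1\in R$.
\end{lemma}
\begin{proof}
The conditions are clearly necessary. If they hold, generators $x,y$ satisfy a non-zero binary quadratic form over $\F_q$ modulo $\m^3$. The form has at most two zeros among the $q+1\ge3$ points of the projective line. After a change of generators it therefore involves $x^2$, and then $\m^2=(xy,y^2)$ by Nakayama's lemma. Every ideal $J$ now satisfies
$\mu(J)\le\lambda(J/yJ)=\lambda(0:_Jy)\le\lambda(0:_Ry)=\lambda(R/yR)\le2$.
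\end{proof}

In the rest of this section $\nu(R)=2$. The ideals $\s_1=(0:\m)\subseteq\m^2$ and $\s_2=(0:\m^2)\subseteq\m$ have lengths $1$ and $3$. Let $Q=R[z]/(z^2-\alpha_1z-\alpha_0)$, and let $\pi:Q\to\m$ be the $R$-linear surjection with $\pi(1)=y$ and $\pi(z)=x$. Checking on the basis $1,z$ gives
\begin{equation}\label{eq:pi}
\pi(t)\pi(t')=y\,\pi(tt')\qquad(t,t'\in Q).
\end{equation}
Hence $\pi(t)\in\s_2$ if and only if $y\pi(tQ)\subseteq\s_1$, so that $\pi^{-1}(\s_2)$ is an ideal. We call $R'=Q/\pi^{-1}(\s_2)$ the \emph{blow-up} of $R$.

\begin{lemma}\label{lem:blowup}
The maps $\pi$ and $y\pi$ induce bijections $R'\to\m/\s_2$ and $R'\to\m^2/\s_1$. The ring $R'$ is Frobenius of size $q^{s-4}$. Either it is a principal ideal ring (possibly zero), or it is local with residue field $\F_q$ and $\nu(R')=2$.
\end{lemma}
\begin{proof}
The first map is bijective by definition. The second is surjective, and both targets have length $s-4$. Let $\psi$ be a character of $R$ that is trivial on no non-zero ideal, and put $\psi'(t)=\psi(y^2\pi(t))$. If $\psi'$ is trivial on $tR'$, then $\psi$ is trivial on $\pi(t)\m^2$ by \eqref{eq:pi}, so $t=0$ in $R'$. Thus $R'$ is Frobenius. Its ideals are $R$-submodules of $\m/\s_2$, so two elements generate each of them.

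Since $\pi(x-yz)=0$, we have $\m R'=yR'$. So $R'/yR'$ is an $\F_q$-algebra of dimension at most $2$. If it is reduced, then the radical of $R'$ is $yR'$ and $R'$ is a principal ideal ring. Otherwise it is $\F_q[X]/(X^2)$, and $R'$ is local with residue field $\F_q$.
\end{proof}

We define $\tau=\tau(R)$ as the number of blow-ups needed to reach a principal ideal ring, and we put $\tau=0$ for that last ring. For example, $\tau=1$ whenever $s\le7$, which includes $\Z_4+u\Z_4$ with $u^2=0$. For $b\ge2$, the blow-up of $\F_q[x,y]/(x^2,y^b)$ is $\F_q[z,y]/(z^2,y^{b-2})$, so this ring has $\tau=\lfloor b/2\rfloor$.

A stable module $M$ is the column space of a matrix $\Phi\in\m^{b\times a}$. Let $\Phi'$ be the matrix over $R'$ with $\Phi\equiv\pi(\Phi')$ modulo $\s_2$. By \eqref{eq:pi}, $y\pi$ identifies the column space of $\Phi'$ with
\[H(M)=\m M/(\m M\cap\soc M)\subseteq(\m^2/\s_1)^b .\]
The resulting $R'$-action is $t\cdot[\pi(t')v]=[\pi(tt')v]$ for $v\in M$, so it depends only on $M$. We call the $R'$-module $H(M)$ the \emph{heart} of $M$. Write $M=M_0\oplus\F_q^c$, where $M_0$ has no simple summand. Then $\soc M_0\subseteq\m M_0$ and $H(M)=H(M_0)$, so $\lambda(M_0)=\lambda(H(M))+\mu(M_0)+\sigma(M_0)$.

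\begin{theorem}\label{thm:heart}
Let $H$ be an $R'$-module and $a,b\ge0$. The sum of $1/|\Aut M_0|$ over the stable modules $M_0$ without simple summand that have heart $H$, $\mu(M_0)=a$ and $\sigma(M_0)=b$ equals
\begin{equation}\label{eq:G}
\frac{q^{-(a^2-ab+b^2)}}{\eta_a\eta_b\,|\Aut H|}\,\theta_H(a,b),
\end{equation}
where the numbers $\theta_H(a,b)$ are determined by the triangular system
\begin{equation}\label{eq:theta}
\sum_{a'\le a,\ b'\le b}\qb a{a'}\qb b{b'}q^{2a'b'}\theta_H(a',b')=q^{2ab}p_a(H)p_b(H^\vee).
\end{equation}
Here $\Aut H$, $p_a$ and $p_b$ are taken over $R'$. In particular $0\le\theta_H\le1$ and
\begin{equation}\label{eq:error}
0\le p_a(H)p_b(H^\vee)-\theta_H(a,b)\le\eta^{-2}\sum_{\substack{0\le i\le a,\ 0\le j\le b\\(i,j)\ne(0,0)}}q^{-i(2b-a)-j(2a-b)}.
\end{equation}
\end{theorem}
\begin{proof}
Call the sum $G(a,b)$ and define $\theta_H\ge0$ by \eqref{eq:G}. We count the matrices $\Phi\in\m^{b\times a}$ whose column space has heart $H$. Each $\Phi'$ has $q^{3ab}$ lifts, so by Lemma~\ref{lem:count} over $R'$ their number is
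\[q^{3ab}|H|^{a+b}p_a(H)p_b(H^\vee)/|\Aut H|.\]
Now sort them by their column space $M_0\oplus\F_q^c$. With $i=a-a'$ and $j=b-b'$, Lemmas~\ref{lem:count} and~\ref{lem:mass} over $R$ give
\[|H|^{a+b}\sum_{a',b'}G(a',b')\,q^{(a'+b')(a+b)}\frac{\eta_a\eta_b}{\eta_i\eta_j}\sum_{c\ge0}\frac{q^{c(i+j-c)}\eta_i\eta_j}{\eta_c\eta_{i-c}\eta_{j-c}}.\]
The inner sum counts the $i\times j$ matrices over $\F_q$ by rank, so it equals $q^{ij}$. We have $(a'+b')(a+b)+ij=aa'+bb'+ab+a'b'$ and $q^{aa'}\eta_a/\eta_i=\qb a{a'}q^{a'^2}\eta_{a'}$. Comparing the two counts therefore gives \eqref{eq:theta}. Its terms are non-negative, so $\theta_H\le1$. Finally \eqref{eq:error} follows from
\[ia'+jb'+2a'b'-2ab=-(i-j)^2-i(2b-a)-j(2a-b).\qedhere\]
\end{proof}

Let $S$ be $R$ or one of its iterated blow-ups. For $j,l\in\Z$ and an $S$-module $M$ put
\[w_j(M)=\frac{q^{2j\lambda(M)-\lambda(S)j^2}}{|\Aut M|},\qquad Z_S(j,l)=\sum_{\lambda(M)=\lambda(S)j+l}w_j(M),\qquad Z_S(j)=\sum_lZ_S(j,l).\]
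If $\tau(S)\ge1$, let $Y_S(j,l)$ and $Y_S(j)$ be the same sums over stable modules. Over $R$ we have $w_j(M)=w(M)q^{-(\lambda(M)-sj)^2/s}$, so Lemma~\ref{lem:mass} gives
\begin{equation}\label{eq:ZY}
Z_R(j,l)=\sum_{i\le j}Y_R(i,l)/\eta_{j-i}.
\end{equation}
Consider the stable $R$-modules $M$ with heart $H$, with $c$ simple summands, and with $\mu(M)=2j+u$ and $\sigma(M)=2j+v$. They satisfy $\lambda(M)-sj=\lambda(H)-(s-4)j+u+v-c$. Putting $a=2j+u-c$ and $b=2j+v-c$ in Theorem~\ref{thm:heart}, we find that their sum is
\begin{equation}\label{eq:step}
\sum_Mw_j(M)=w_j(H)\,\frac{\theta_H(a,b)}{\eta_a\eta_b\eta_c}\,q^{-(u^2-uv+v^2)-2jc}.
\end{equation}

\begin{proposition}\label{prop:Z}
Let $S$ be as above and $\tau=\tau(S)$. There are constants $z_S(l)\ge0$, with $z_S(0)>0$, such that the following hold for $j\ge0$. The limits are for $j\to\infty$ with $l,u,v$ fixed.
\begin{itemize}
\item[(i)] $Z_S(j)=O((1+j)^\tau)$.
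\item[(ii)] $Z_S(j,l)=(z_S(l)+o(1))j^\tau/\tau!$. This remains true if each term is multiplied by $p_{2j+u}(M)p_{2j+v}(M^\vee)$.
\item[(iii)] If $\tau\ge1$, then $Y_S(j,l)=(\eta z_S(l)+o(1))j^{\tau-1}/(\tau-1)!$. The modules with $|\mu(M)-2j|+|\sigma(M)-2j|\ge K$ contribute $O(2^{-K}(1+j)^{\tau-1})$ to $Y_S(j)$, uniformly in $K\ge0$.
\end{itemize}
For $\tau\ge1$ the constants satisfy $z_S(l)=\eta^{-3}\sum_{u,v\in\Z}q^{-(u^2-uv+v^2)}z_{S'}(l-u-v)$.
\end{proposition}
\begin{proof}
We use induction on $\tau$. If $\tau=0$, then $S$ is a possibly empty product of chain rings, with residue fields $\F_{q_\alpha}$ and nilpotency indices $s_\alpha$. A module is given by its shapes $m_{\alpha,1}\ge\dots\ge m_{\alpha,s_\alpha}\ge m_{\alpha,s_\alpha+1}=0$. The classical formula for the number of automorphisms \cite[II.1.6]{mac} reads
\begin{equation}\label{eq:pir}
w_j(M)=\prod_{\alpha,i}q_\alpha^{-(m_{\alpha,i}-j)^2}\prod_{t=1}^{m_{\alpha,i}-m_{\alpha,i+1}}(1-q_\alpha^{-t})^{-1}.
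\end{equation}
This gives (i). Dominated convergence in the variables $m_{\alpha,i}-j$ gives (ii), since for fixed values of these variables $M$ and $M^\vee$ have $j+O(1)$ generators.

Let $\tau\ge1$ and, without loss of generality, $S=R$. In \eqref{eq:step} we have $0\le c\le2j+u$, so the sum of $q^{-2jc}$ over $c$ is at most $2+|u|$. Summing over $H$ and using (i) for $R'$ gives the last claim of (iii). The terms with $c\ge1$ contribute $O(q^{-2j}j^{\tau-1})$ for $j\ge1$. For $c=0$ and fixed $u,v$, the right side of \eqref{eq:error} tends to $0$. Now (ii) for $R'$ and dominated convergence in $u,v$ give the first claim of (iii), with the stated constants.

For $i<0$ we have $Y_R(i)\le q^{-si^2}Y_R(0)$. Thus \eqref{eq:ZY} gives (i) and the first claim of (ii). Up to an error $O(2^{-K}j^\tau+Kj^{\tau-1})$, the sum $Z_R(j,l)$ comes from modules $R^{j-i}\oplus M$ with $0\le i\le j-2K$ and $\mu(M),\sigma(M)\le2i+K$. These modules and their duals have at most $2j-K$ generators, so both probabilities in (ii) are $1-O(q^{-K})$. Letting $K\to\infty$ completes the proof.
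\end{proof}

\section{Bounding the Mass when $\nu(R)\ge3$}
In this section $\nu(R)\ge3$ and $e=\mu(\m)$. By Lemma~\ref{lem:xy}, either $e\ge3$, or $e=2$ and $\mu(\m^2)=3$. We put
\[\Delta(M)=\beta_1(M)-\beta_0(M),\qquad g(M)=\sigma(M)-\Delta(M)-2\lambda(M)/s.\]
Both are additive on direct sums. A presentation with $a$ generators and $b$ relations shows that $\Delta\le b-a$. For stable $M$, \eqref{eq:ell} gives
\begin{equation}\label{eq:g}
g(\Omega^iM)=\ell_{i-1}-\ell_{i+2}.
\end{equation}

\begin{lemma}\label{lem:bounds}
\begin{itemize}
\item[(i)] The modules with given $\lambda,\beta_0,\beta_1$ have total mass at most $\eta^{-2}q^{\lambda^2/s+\lambda(\beta_1-\beta_0)-\beta_0\beta_1}$.
\item[(ii)] If $e\ge3$, the stable modules of length $\lambda$ have total mass at least $q^{\lambda^2/s+(e-3)\lfloor\lambda^2/4\rfloor-1}$.
\end{itemize}
\end{lemma}
\begin{proof}
(i) By Lemma~\ref{lem:count}, $M$ is the quotient of $R^{\beta_0}$ by at least $\eta|M|^{\beta_0}/|\Aut M|$ submodules. Each of them has at least $\eta(q^{s\beta_0}/|M|)^{\beta_1}$ generating $\beta_1$-tuples. These tuples are matrices over $\m$, of which there are $q^{(s-1)\beta_0\beta_1}$.

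(ii) Let $a=\lceil\lambda/2\rceil$ and $b=\lfloor\lambda/2\rfloor$. At least $q^{b(ea-b)}$ submodules between $\m^2R^a$ and $\m R^a$ have colength $\lambda$ in $R^a$. Their quotients are stable, because $\soc R\subseteq\m^2$, and $M$ occurs at most $|M|^a/|\Aut M|$ times. Hence $\sum1/|\Aut M|\ge q^{(e-3)ab-(a-b)^2}$.
\end{proof}

The next lemma shows that a set of modules on which $|g|$ is large has a neighbouring set of much larger mass. Fix $u\ge0$ and consider exact sequences
\begin{equation}\label{eq:ses}
0\to\F_q^u\to M^+\to M^-\to0.
\end{equation}
For a finite set $\mF$ of modules, let $\mF^+$ consist of all $M^+$ that occur with some $M^-\in\mF$, and let $\mF^-$ consist of all $M^-$ that occur with some $M^+\in\mF$.

\begin{lemma}\label{lem:move}
We have $w(\mF^+)\ge\eta\sum_{M\in\mF}q^{-ug(M)-u^2}w(M)$. If $\sigma\ge u$ on $\mF$, then also $w(\mF^-)\ge\eta\sum_{M\in\mF}q^{ug(M)-u^2}w(M)$.
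\end{lemma}
\begin{proof}
We may assume that all modules in $\mF$ have the same length $\lambda$. Let $\Gamma(M^+,M^-)$ be the number of submodules $\F_q^u$ of $M^+$ with quotient $M^-$, divided by $|\Aut M^+|$. Then
\[\sum_{M^-}\Gamma(M^+,M^-)=\frac{1}{|\Aut M^+|}\qb{\sigma(M^+)}u,\qquad
\sum_{M^+}\Gamma(M^+,M^-)=\frac{q^{u\Delta(M^-)}}{|\GL_u(\F_q)|\,|\Aut M^-|}.\]
The first identity is clear. The second is Riedtmann's formula for Hall numbers \cite{ried}, summed over all extensions, since $|\Ext^1(M^-,\F_q^u)|/|\Hom(M^-,\F_q^u)|=q^{u\Delta(M^-)}$. In \eqref{eq:ses} we have $\sigma(M^+)\le\sigma(M^-)+u$ and $\Delta(M^-)\le\Delta(M^+)+u$. Therefore
\begin{align*}
\sum_{M^+\in\mF^+}\frac1{|\Aut M^+|}&\ge\sum_{M\in\mF}\sum_{M^+}\Gamma(M^+,M)\,\eta q^{-u\sigma(M)}\ge\eta\sum_{M\in\mF}\frac{q^{u(\Delta(M)-\sigma(M))-u^2}}{|\Aut M|},\\
\sum_{M^-\in\mF^-}\frac1{|\Aut M^-|}&\ge\sum_{M\in\mF}\sum_{M^-}\Gamma(M,M^-)\,\eta q^{-u\Delta(M)}\ge\eta\sum_{M\in\mF}\frac{q^{u(\sigma(M)-\Delta(M))-u^2}}{|\Aut M|}.
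\end{align*}
It remains to multiply by $q^{(\lambda\pm u)^2/s}$.
\end{proof}

For an integer $\kappa\ge1$, let $\mS_\kappa$ be the set of stable modules with $\ell_0\in\{0,1,\dots,\kappa\}$. We call $N\in\mS_\kappa$ \emph{$K$-balanced} if $|g(\Omega^iN)|\le\kappa/K$ for $0\le i\le K$.

\begin{proposition}\label{prop:unbalanced}
For every $K\ge1$ there is a constant $t_K$ such that the modules $N\in\mS_\kappa$ that are not $K$-balanced and satisfy $\ell_0(N)\le\kappa-t_K$ have total mass $o(w(\mS_\kappa))$ as $\kappa\to\infty$.
\end{proposition}
\begin{proof}
Fix $i\le K$ and a sign. Let $\mF$ be the set of modules $\Omega^iN$, for those $N$ in question with $\pm g(\Omega^iN)>\kappa/K$. By Lemma~\ref{lem:mass} it suffices to bound $w(\mF)$. For the positive sign, \eqref{eq:ell} and \eqref{eq:g} give $\sigma\ge g\ge s$ on $\mF$ once $\kappa$ is large. So Lemma~\ref{lem:move} with $u=s$ gives $w(\mF^\mp)\ge\eta q^{s\kappa/K-s^2}w(\mF)$.

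The sequence \eqref{eq:ses} defines a triangle in the stable category of $R$-modules, whose shift is $\Omega^{-1}$ \cite{happel}. If stable modules $M_1,M_2,M_3$ are consecutive terms of a triangle, then $M_2$ is the stable part of an extension of $M_3$ by $M_1$, so $\lambda(M_2)\le\lambda(M_1)+\lambda(M_3)$. Applying this to the rotations of our triangle, we see that the values of $\ell_{-i}$ on the stable parts of $M^+$ and $M^-$ differ by at most a constant $t_K$. They are integers by \eqref{eq:ell}. Hence taking the stable part and applying $\Omega^{-i}$ maps $\mF^\mp$ into $\mS_\kappa$. This map has fibres of size $O(\kappa)$ and multiplies masses by at least $\eta$. Thus $w(\mF^\mp)=O(\kappa)\,w(\mS_\kappa)$.
\end{proof}

It remains to understand balanced modules. By Cohen's structure theorem, $R=A/I$ for a complete regular local ring $(A,\n)$ of dimension $e$ and an ideal $I\subseteq\n^2$. We need the construction of Shamash and Eisenbud \cite[Section 7]{eis}, see also \cite[Section 3]{AB}. Let $f_1,\dots,f_c\in\n$ be a regular sequence that annihilates $N$. Put $V=\Ext_A^*(N,\F_q)$, and let $\chi_1,\dots,\chi_c$ be variables of degree $2$. Then
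\[X(N)=\F_q[\chi_1,\dots,\chi_c]\otimes V\]
has a differential of degree $1$, linear over the polynomial ring, whose cohomology is $\Ext^*_{A/(f_1,\dots,f_c)}(N,\F_q)$. If $e=2$, this differential is $\sum_i\chi_i\partial_i$. Here $\partial_i:V\to V$ has degree $-1$ and is induced by a null-homotopy of $f_i$ on the minimal $A$-free resolution of $N$.

Suppose that $e=2$. Then $I=(f_1,f_2)\subseteq\n^3$, since Gorenstein ideals of height two are complete intersections by a theorem of Serre. The graded pieces of $V$ have dimensions $\mu(N)$, $\mu(N)+\sigma(N)$ and $\sigma(N)$. For $\xi$ in an extension field of $\F_q$ we put
\[\df_\xi(N)=\mu(N)+\sigma(N)-\operatorname{rank}(\partial_1+\xi\partial_2).\]
This is the dimension of the cohomology of $\chi(\partial_1+\xi\partial_2)$ on $\F_q(\xi)[\chi]\otimes V$ in each degree $i\ge2$. The \emph{defect} $\df(N)$ is its value for transcendental $\xi$.

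\begin{proposition}\label{prop:rigid}
Let $e\le3$ and $\varepsilon>0$. If $K$ is large enough then, for all $\kappa$, every $K$-balanced $N\in\mS_\kappa$ satisfies $|\Delta(N)|\le\varepsilon\kappa$. For $e=2$ it also satisfies $\df(N)\le\varepsilon\kappa$.
\end{proposition}
\begin{proof}
Otherwise there is a $K$-balanced counterexample $N_K\in\mS_{\kappa_K}$ for every $K$. Let $\lim_\omega$ denote the limit along a fixed non-principal ultrafilter, and put $b_i=\lim_\omega\beta_i(N_K)/\kappa_K$. By \eqref{eq:ell} and \eqref{eq:g}, these numbers are finite and $b_{i+3}=b_i$ for $i\ge0$. We obtain a contradiction by showing that $b_i$ is constant and, for $e=2$, that $\lim_\omega\df(N_K)/\kappa_K=0$.

\emph{Case 1: $R$ is not a complete intersection.} Then $e=3$. The Koszul complex $\mathcal K$ on three generators of $\m$ has homology spaces $H_0,\dots,H_3$ of dimensions $1,m,m,1$, where $m\ge4$ is the number of generators of $I$. By Wiebe \cite{wiebe},
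\[\sum_i\beta_i(\F_q)t^i=\frac{(1+t)^3}{1-mt^2-mt^3+t^5},\]
so $\beta_3(\F_q)=4m+1$. Consider the spectral sequence $E^2_{i,j}=\Tor^R_i(N,H_j)\Rightarrow H_{i+j}(N\otimes\mathcal K)$. Its differential $E^2_{i,1}\to E^2_{i-2,2}$ is, up to sign, the product with a class in $\Ext^2_R(H_1,H_2)$ that does not depend on $N$.

For $N=\F_q$ we have $\dim E^2_{3,0}=4m+1$, $\dim E^2_{1,1}=3m$ and $\dim E^\infty_{3,0}\le1$. This forces $\dim E^3_{0,2}=m$, so $E^2_{2,1}\to E^2_{0,2}$ is zero. Since $\Ext^2_R(H_1,H_2)=\Hom(\Tor_2^R(\F_q,H_1),H_2)$, the class vanishes. Now let $N$ be arbitrary and $i\ge3$. Then $E^\infty_{i,1}=0$, and the only remaining differentials at this position come from $E^2_{i+2,0}$ and go to $E^3_{i-3,3}$. Hence
\[m\,\beta_i(N)\le\beta_{i+2}(N)+\beta_{i-3}(N).\]
Passing to the limit and summing over a period shows that all $b_i$ are zero.

\emph{Case 2: $R$ is a complete intersection.} Extend the scalars of $X(N_K)$ to an uncountable field $\mathbb K$, and let $P=\mathbb K[\chi_1,\dots,\chi_e]$. For a finitely generated graded $P$-module $W$ put
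\[b_i(W)=\lim\nolimits_\omega\frac{\dim H^i(X(N_K)\otimes_PW)}{\kappa_K},\qquad b(W)=\lim\nolimits_\omega\frac1L\sum_{i=1}^Lb_i(W),\]
where the second limit is taken over $L$. As $X(N_K)$ is free over $P$, short exact sequences in $W$ give long exact sequences in cohomology. Since $W$ has a finite free resolution, $b_i(W)$ is bounded in $i$. The function $b$ is additive on direct sums and invariant under degree shifts. On a short exact sequence, each of its three values is at most the sum of the other two. Also $b(\mathbb K)=0$.

Let $J$ be an ideal generated by as few linear forms as possible, but at least one, such that $b(P/J)=0$. Modules over the polynomial ring $P/J$ have finite free resolutions, so $b$ vanishes on all modules annihilated by a power of $J$. Suppose that $J$ has at least two generators, say $u,v$, and let $\bar P$ be the quotient of $P$ by the others. For distinct $\xi_1,\dots,\xi_t\in\mathbb K$, the map
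\[\bar P\Big/\prod_j(u-\xi_jv)\longrightarrow\bigoplus_j\bar P/(u-\xi_jv)\]
is injective, and a power of $J$ annihilates its cokernel. Hence $\sum_jb(\bar P/(u-\xi_jv))\le2b(\bar P)$. As $\mathbb K$ is uncountable, $b(\bar P/(u-\xi v))=0$ for some $\xi$, against the choice of $J$.

Thus $b(P/\chi P)=0$ for a non-zero linear form $\chi$. We have $|b_{i+2}-b_i|\le b_{i+1}(P/\chi P)+b_{i+2}(P/\chi P)$, so the periodic sequence $|b_{i+2}-b_i|$ has mean zero. Therefore $b_i$ has both periods $2$ and $3$, and it is constant. If $e=2$, then $\dim H^i(X(N_K)/\chi X(N_K))\ge\df(N_K)$ for $i\ge2$, because the rank of a pencil can only drop under specialization. This gives the claim on the defect.
\end{proof}

For $e=2$ we finally construct modules with large $g$ that can be added to a module of small defect at little cost in mass.

\begin{proposition}\label{prop:Mr}
Let $e=2$ and $r\ge1$. There is a module $M_r$ with $\lambda(M_r)=sr$, $\sigma(M_r)=3r$ and $g(M_r)\ge r$, such that every module $N$ satisfies
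\[w(N\oplus M_r)\ge w(N)\,q^{-6r\df(N)-12\lambda(N)-2sr}.\]
\end{proposition}
\begin{proof}
Let $\tilde A$ be the unramified extension of $A$ of degree $r$, with maximal ideal $\tilde\n=(x,y)$, and let $\tilde R=\tilde A/(f_1,f_2)$. We write $\tilde\lambda$ for length over $\tilde A$. Choose $\xi\in\tilde A$ whose residue generates $\F_{q^r}$ over $\F_q$. Write $f=f_1+\xi f_2=a_1x^2+a_2xy+a_3y^2$ with $a_i\in\tilde\n$, and put $B=\tilde A/(f)$. The module $\tilde\n^2B$ is the cokernel over $\tilde A$ of
\[\Phi=\begin{pmatrix}y&0&a_1\\-x&y&a_2\\0&-x&a_3\end{pmatrix},\qquad\det\Phi=f.\]
Let $L=\tilde\n^2B/f_2\tilde\n^2B$ and $M=L^\vee$. The element $f_2$ is not a zero divisor on $B$, and $\tilde\n^2B$ has finite colength in $B$. Hence $\tilde\lambda(L)=\tilde\lambda(B/f_2B)=s$. The mapping cone of $f_2$ on the complex $\Phi$ resolves $L$. So $M\cong\Ext^2_{\tilde A}(L,\tilde A)$ is the cokernel of $\Phi^{\mathsf T}$ over $\tilde R$. Let $M_r$ be $M$, viewed as an $R$-module. It has length $sr$, a socle of dimension $3r$ and a square presentation. Thus $g(M_r)\ge r$.

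Let $W$ be an $\tilde R$-module. Then $\Hom(W,M)$ is dual to $L\otimes W$, which is the cokernel of $\Phi$ on $W^3$, and $\Hom(M,W)$ is the kernel of the same map. With $E=B/\tilde\n^2B$, both therefore have length
\[\tilde\lambda(\tilde\n^2B\otimes_BW)=\tilde\lambda(W)+\tilde\lambda(\Tor_1^B(E,W))-\tilde\lambda(E\otimes_BW).\]
The last difference is subadditive on short exact sequences in $E$, and $\tilde\lambda(E)=3$. It is thus at most $3(\beta_1^B-\beta_0^B)$, in terms of the Betti numbers of $W$ over $B$. Localizing the resolution of $W$ at a minimal prime of $B$ shows that $\beta_1^B\le\beta_0^B+\beta_2^B$. Hence
\begin{equation}\label{eq:hom}
\tilde\lambda(\Hom(M,W))=\tilde\lambda(\Hom(W,M))\le\tilde\lambda(W)+3\beta_2^B(W).
\end{equation}

The module $\tilde R\otimes_RM_r$ is the direct sum of the $r$ Galois conjugates of $M$. A conjugate $f'$ of $f$ under a non-trivial automorphism satisfies $(f,f')=(f_1,f_2)$. The corresponding module $M'$ is thus the cokernel of an injective $3\times3$ matrix over $B$, and \eqref{eq:hom} gives $\tilde\lambda(\Hom(M,M'))\le s$. Trivially $\tilde\lambda(\End M)\le3s$. It follows that $\lambda(\End M_r)\le sr^2+2sr$.

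For $W=\tilde R\otimes_RN$, the construction of Shamash and Eisenbud for the single element $f$ gives $\beta_2^B(W)=\df_\xi(N)$, where $\xi$ also denotes its residue. A largest non-zero minor of the pencil $\partial_1+X\partial_2$ has degree at most $2\lambda(N)$. It vanishes to order at least $\df_\xi(N)-\df(N)$ at each of the $r$ conjugates of $\xi$. So $\df_\xi(N)\le\df(N)+2\lambda(N)/r$. By \eqref{eq:hom}, both $\Hom(M_r,N)$ and $\Hom(N,M_r)$ have length at most $r\lambda(N)+3r\df(N)+6\lambda(N)$. Now apply Lemma~\ref{lem:mass}(i).
\end{proof}

\section{The asymptotics of $R$-linear codes}
We now study the socle dimension of a random code $\mC$. In the first two theorems $R$ is fixed, $n\to\infty$ and $k/n\to\rho\in(0,1)$. The phrase \emph{with high probability} means with probability tending to $1$, and $U$ is a uniform random variable on $[0,1]$.

\begin{theorem}\label{thm:two}
Let $\nu(R)=2$ and $\tau=\tau(R)$. Then
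\[T(n,k)\sim\frac{\eta\,z_R(0)}{\tau!}\,\kappa^\tau F(n,k),\]
and $(\sigma(\mC)-k)/\kappa$ converges in distribution to $U^{1/\tau}$.
\end{theorem}
\begin{proof}
We sum \eqref{eq:codes} over $j$ and $M$, noting that $w(M)=w_j(M)$. By Proposition~\ref{prop:Z}(iii), the modules with $|\sigma(M)-2j|\ge K$ contribute $O(2^{-K}n^\tau)F(n,k)$. For the others we have $|\sigma(\mC)-k-j|<K$. For them the last factor in \eqref{eq:codes} is bounded, it vanishes for $j>\kappa+K$, and it tends to $1$ uniformly for $j\le\kappa-\sqrt n$. For $0<t\le1$ we have $\sum_{0\le j\le t\kappa}Y_R(j,0)\sim\eta z_R(0)(t\kappa)^\tau/\tau!$. Both claims follow by letting $K\to\infty$.
\end{proof}

If $s=4$, then $R'=0$, and the theorem reads $T(n,k)\sim\kappa\,\eta^{-2}F(n,k)\sum_{u\in\Z}q^{-3u^2}$.

\begin{theorem}\label{thm:three}
Let $\nu(R)\ge3$.
\begin{itemize}
\item[(i)] There is $\varepsilon>0$, depending on $R$ and $\rho$, such that $\sigma(\mC)\ge k+\varepsilon n$ with high probability.
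\item[(ii)] If $\rho>1-1/s$, then $\sigma(\mC)/n\to1$ in probability. If moreover $\mu(\m)\ge3$, then with high probability $n-\sigma(\mC)$ is at most a constant depending only on $R$.
\end{itemize}
\end{theorem}
\begin{proof}
(i) Let $r=\lfloor\kappa/s\rfloor$. For some $c>0$ and all large $n$, there is an integer $j\le r$ such that the modules of length $sj$ have total mass at least $q^{cn^2}$. For $e\ge3$ this follows from Lemma~\ref{lem:bounds}(ii). For $e=2$ we have $w(M_r)\ge q^{-2sr}$, and we apply Lemma~\ref{lem:move} to $\{M_r\}^-$ with $u=s\lfloor r/(2s)\rfloor$. For each module $M$ of length $sj$, the sum $R^{k-j}\oplus M$ has mass at least $w(M)$ and a socle of dimension at most $n$. So $T(n,k)\ge\eta q^{sk(n-k)+cn^2}$ by Lemma~\ref{lem:count}.

A code with $\sigma(\mC)\le k+t\le n$ has colength $st$ in a free code of rank $k+t$. There are at most $\eta^{-1}q^{sk(n-k)+snt}$ such free codes, and every submodule of $R^n$ has at most $q^{sn}$ maximal submodules. Hence there are at most $\eta^{-1}q^{sk(n-k)+2s^2nt}$ such codes. Taking $t=\lfloor\varepsilon n\rfloor$ with $\varepsilon$ small proves (i).

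(ii) For large $n$ we have $\kappa=n-k$ and $s\kappa\le n$. Splitting off the injective hull of $\mC$ gives $R^n/\mC\cong R^t\oplus N$, where $t=n-\sigma(\mC)$, $N\in\mS_\kappa$ and $\ell_0(N)=\kappa-t$. Every module of length $s\kappa$ has $\eta\le p_n\le1$. By Lemmas~\ref{lem:count} and~\ref{lem:mass}, each $N$ thus occurs with probability at most $\eta^{-2}w(N)/w(\mS_\kappa)$. By Proposition~\ref{prop:unbalanced}, for any fixed $K$, with high probability either $t<t_K$ or $N$ is $K$-balanced. It remains to treat the balanced modules. Note that their tuples $(\ell_0,\dots,\ell_3)$ take $O(\kappa^4)$ values.

Let $e\ge4$ and take $K=4$, so that $\ell_3\le5\kappa/4$. If $\ell_2\le\ell_1$, the exponent in Lemma~\ref{lem:bounds}(i) is
\[s\ell_0\ell_2-\beta_0\beta_1\le s\ell_0\ell_2-2\ell_2^2\le(s\ell_0)^2/8.\]
If $\ell_1\le\ell_2$, we apply that lemma to $\Omega N$ and get $s\ell_1\ell_3-\beta_1\beta_2\le s\ell_1\ell_3-2\ell_1^2\le(s\ell_3)^2/8$. So the balanced modules have mass $O(\kappa^4)q^{(s\kappa)^2/5}$, whereas $w(\mS_\kappa)\ge q^{(s\kappa)^2/4}$ by Lemma~\ref{lem:bounds}(ii).

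Let $e=3$. By Proposition~\ref{prop:rigid} we can choose $K$ so that balanced modules have $|\Delta|\le\kappa/(2s)$. As $\ell_0\le\beta_0\le s\ell_0$, the exponent in Lemma~\ref{lem:bounds}(i) is
\[s\ell_0^2-\beta_0^2+(s\ell_0-\beta_0)\Delta\le(s-\tfrac12)\kappa^2,\]
whereas $w(\mS_\kappa)\ge q^{s\kappa^2-1}$. In both cases $t<t_K$ with high probability.

Let $e=2$, fix $0<\varepsilon<1$ and put $r=\lceil\varepsilon\kappa\rceil$. Choose $K\ge2/\varepsilon$ so that balanced modules have $\df(N)\le r/200$. Let $\mathcal B$ be the set of balanced $N$ with $\ell_0(N)\le\kappa-r$, and let $\mF=\{N\oplus M_r:N\in\mathcal B\}$. By Proposition~\ref{prop:Mr} and the Krull--Schmidt theorem, $w(\mF)\ge q^{-3r^2/100-O(\kappa)}w(\mathcal B)$. On $\mF$ we have $g\ge r/2$ and $\sigma\ge3r$. Lemma~\ref{lem:move} with $u=s\lfloor r/(4s)\rfloor$ gives $w(\mF^-)\ge q^{r^2/16-O(\kappa)}w(\mF)$. The lengths of the modules in $\mF^-$ are multiples of $s$ and at most $s\kappa$, so $w(\mF^-)\le\eta^{-1}(\kappa+1)w(\mS_\kappa)$. Hence $w(\mathcal B)=o(w(\mS_\kappa))$, and $t<r$ with high probability.
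\end{proof}

Next we let the residue field grow.

\begin{theorem}\label{thm:q}
Fix $s$, $\tau$ and $0<k<n$. Let $R$ run through rings of length $s$ with $\nu(R)=2$ and $\tau(R)=\tau$, where $q\to\infty$. Then $T(n,k)/F(n,k)\to\binom{\kappa+\tau}{\tau}$ and
\[\Pr\big(\sigma(\mC)=k+j\big)\to\binom{j+\tau-1}{j}\Big/\binom{\kappa+\tau}{\tau}\qquad(0\le j\le\kappa).\]
\end{theorem}
\begin{proof}
Let $S$ be $R$ or one of its iterated blow-ups, and fix $j\ge0$. We claim that $Z_S(j)=\binom{j+\tau(S)}{j}+O(1/q)$, and that all but $O(1/q)$ of this sum comes from modules $M$ with $\lambda(M)=j\lambda(S)$ such that $M$ and $M^\vee$ are generated by $2j$ elements. For $\tau(S)=0$ this follows from \eqref{eq:pir}, the main term being $S^j$.

Assume the claim for $S'$. The exponent $u^2-uv+v^2+2jc$ in \eqref{eq:step} vanishes only for $u=v=c=0$; for $j=0$ we use here that $c\le u$. All other terms sum to $O(1/q)$. For the hearts singled out by the claim, \eqref{eq:error} gives $\theta_H(2j,2j)=1+O(1/q)$. Thus
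\[Y_S(j)=\binom{j+\tau(S)-1}{j}+O(1/q),\]
and all but $O(1/q)$ of this comes from modules with $\lambda=j\lambda(S)$ and $\mu=\sigma=2j$. The terms with $i<0$ in \eqref{eq:ZY} sum to $O(1/q)$, so the claim follows for $S$. Inserting the estimate for $Y_R(j)$ into \eqref{eq:codes} proves the theorem.
\end{proof}

To pass from socles to distances we use the threshold over fields, see \cite{GHRW,GR}. Fix $q$, and let $\mathcal A\subseteq\F_q^n\setminus\{0\}$ be closed under non-zero scalars. The probability that a uniform subspace of dimension $\sigma$ meets $\mathcal A$ tends to
\begin{equation}\label{eq:threshold}
0\ \text{ if }\ |\mathcal A|q^{\sigma-n}\to0,\qquad\qquad 1\ \text{ if }\ |\mathcal A|q^{\sigma-n}\to\infty .
\end{equation}

\section{$R$-linear Hamming metric codes}
Let $D^H(\mC)$ be the minimum Hamming distance of $\mC$, and let $h_q^{-1}:[0,1]\to[0,1-1/q]$ be the inverse of the $q$-ary entropy function. Part (i) of the following theorem is essentially known \cite{BHKW} and is included for comparison.

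\begin{theorem}\label{thm:main}
Let $R$ be a finite commutative local Frobenius ring of size $q^s$ with residue field $\F_q$. Let $\mC$ be uniform among the submodules of $R^n$ of size $|R|^k$, where $n\to\infty$ and $k/n\to\rho\in(0,1)$.
\begin{itemize}
\item[(i)] If $\nu(R)=1$, then $D^H(\mC)/n\to h_q^{-1}(1-\rho)$ in probability.
\item[(ii)] If $\nu(R)=2$, then $D^H(\mC)/n$ converges in distribution to
\[h_q^{-1}\big(1-\rho-\min\{\rho,1-\rho\}\,U^{1/\tau(R)}\big).\]
\item[(iii)] If $\nu(R)\ge3$, then for some $\varepsilon>0$ we have $D^H(\mC)/n\le h_q^{-1}(1-\rho)-\varepsilon$ with high probability.
\item[(iv)] If $\nu(R)\ge3$ and $\rho>1-1/s$, then $D^H(\mC)/n\to0$ in probability. If moreover $\mu(\m)\ge3$, then $D^H(\mC)=1$ with high probability.
\end{itemize}
\end{theorem}
\begin{proof}
For $0\le\delta\le1-1/q$, a Hamming ball of radius $\delta n$ in $\F_q^n$ has size $q^{nh_q(\delta)+o(n)}$. By Lemma~\ref{lem:socle} and \eqref{eq:threshold}, the difference $D^H(\mC)/n-h_q^{-1}(1-\sigma(\mC)/n)$ tends to $0$ in probability. Over a chain ring, Lemma~\ref{lem:count} gives $\Pr(\mC\cong M)\le w(M)=w_k(M)$, so $\sigma(\mC)-k$ is bounded in probability by \eqref{eq:pir}. This proves (i). Parts (ii), (iii) and the first claim of (iv) follow from Theorems~\ref{thm:two} and~\ref{thm:three}. For the last claim, $\soc\mC$ is with high probability the kernel of a uniform full-rank matrix with a bounded number of rows. Such a matrix has a zero column with high probability.
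\end{proof}

The Hamming weight is within constant factors of every additive weight, such as a Lee weight. This gives the following characterization.

\begin{corollary}
In the setting of Theorem~\ref{thm:main}, let $\rho>1-1/s$. Fix a weight on $R$ that vanishes at $0$ and is positive elsewhere, and extend it additively to $R^n$. The codes of minimum weight at least $\varepsilon n$ have density tending to $1$ for some $\varepsilon>0$ if and only if $R$ is a chain ring.
\end{corollary}
\begin{proof}
If $\nu(R)=2$, then $s\ge4$ and $\rho>1/2$, so the limit law in (ii) gives positive probability to every neighbourhood of $0$. The other cases are (i) and (iv).
\end{proof}

A code of size $|R|^k$ is MDS if its minimum distance is $n-k+1$. For $\nu(R)=2$ and growing $q$, these codes are neither dense nor sparse.

\begin{theorem}
In the setting of Theorem~\ref{thm:q} we have, for $0\le j\le\kappa$,
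\[\lim_{q\to\infty}\Pr\big(D^H(\mC)=n-k+1-j\big)=\binom{j+\tau-1}{j}\Big/\binom{\kappa+\tau}{\tau}.\]
In particular, the density of MDS codes tends to $\binom{\kappa+\tau}{\tau}^{-1}$.
\end{theorem}
\begin{proof}
A uniform non-zero subspace of $\F_q^n$ of given dimension is MDS with probability $1-O(1/q)$. Apply Lemma~\ref{lem:socle} and Theorem~\ref{thm:q}.
\end{proof}

\section{$R$-linear rank metric codes}
Over a ring that is not principal, a submodule may need more generators than the module itself. We therefore measure a matrix in $R^{m\times m}$ by the length of its column space, as is done for Galois rings in \cite{ER}. The resulting distance $D^{\mathrm{rk}}$ satisfies the assumptions of Lemma~\ref{lem:socle}, and on $(\soc R)^{m\times m}$ it is the usual rank distance.

\begin{theorem}
Let $\mC\subseteq R^{m\times m}$ be a random code of size $|R|^k$, where $m\to\infty$ and $k/m^2\to\rho\in(0,1)$. If $\nu(R)=2$, then $D^{\mathrm{rk}}(\mC)/m$ converges in distribution to
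\[1-\sqrt{\rho+\min\{\rho,1-\rho\}\,U^{1/\tau(R)}}.\]
If $\nu(R)\ge3$ and $\rho>1-1/s$, then it tends to $0$ in probability.
\end{theorem}
\begin{proof}
There are $q^{m^2-(m-r)^2+O(1)}$ matrices of rank at most $r$ in $\F_q^{m\times m}$. By Lemma~\ref{lem:socle} and \eqref{eq:threshold}, the quantity $D^{\mathrm{rk}}(\mC)/m-1+\sqrt{\sigma(\mC)/m^2}$ tends to $0$ in probability. Apply Theorems~\ref{thm:two} and~\ref{thm:three} with $n=m^2$.
\end{proof}

\section{Concluding Remarks}
Among finite commutative local Frobenius rings, only chain rings give random codes the relative distance that they have over the residue field. Over the other rings a random free code still attains the GV bound of $\F_q$, since its socle has dimension $k$, but it no longer represents a typical code. By the Chinese Remainder Theorem, our results also apply to each local factor of a finite commutative Frobenius ring, provided that the size of each local component of the code is prescribed. The components are then independent, and the Hamming distance is the smallest of their distances.

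For $\nu(R)\ge3$ and $\rho\le1-1/s$ we have shown that the GV bound is missed, but we have not determined a limit law. It is open whether the relative distance tends to zero for all $\rho>1/2$, and whether the distance at high rates equals one also when $\mu(\m)=2$.

\begin{thebibliography}{00}
\bibitem{AB} L.L. Avramov and R.-O. Buchweitz, ``Homological algebra modulo a regular sequence with special attention to codimension two,'' Journal of Algebra 230 (2000): 24--67.
\bibitem{bass} H. Bass, ``On the ubiquity of Gorenstein rings,'' Mathematische Zeitschrift 82 (1963): 8--28.
\bibitem{BH} W. Bruns and J. Herzog, ``Cohen--Macaulay rings,'' Cambridge University Press, 1993.
\bibitem{BHKW} E. Byrne, A.-L. Horlemann, K. Khathuria and V. Weger, ``Density of free modules over finite chain rings,'' Linear Algebra and its Applications 651 (2022): 1--25.
\bibitem{DS} S.T. Dougherty and E. Salt\"urk, ``Counting codes over rings,'' Designs, Codes and Cryptography 73 (2014): 151--165.
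\bibitem{DYK} S.T. Dougherty, B. Yildiz and S. Karadeniz, ``Codes over $R_k$, Gray maps and their binary images,'' Finite Fields and Their Applications 17 (2011): 205--219.
\bibitem{eis} D. Eisenbud, ``Homological algebra on a complete intersection, with an application to group representations,'' Transactions of the AMS 260 (1980): 35--64.
\bibitem{ER} M. Epelde and I.F. R\'ua, ``Cardinal rank metric codes over Galois rings,'' Finite Fields and Their Applications 77 (2022).
\bibitem{fan} Y. Fan, S. Ling, H. Liu, J. Shen and C. Xing, ``Cumulative distance enumerators of random codes and their thresholds,'' arXiv:1212.5679.
\bibitem{GHRW} A. Gruica, A.-L. Horlemann, A. Ravagnani and N. Willenborg, ``Densities of codes of various linearity degrees in translation-invariant metric spaces,'' arXiv:2208.10573.
\bibitem{GR} A. Gruica and A. Ravagnani, ``Common complements of linear subspaces and the sparseness of MRD codes,'' SIAM Journal on Applied Algebra and Geometry 6 (2022): 79--110.
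\bibitem{hao} J. Hao, H. Huang, G. Livshyts and K. Tikhomirov, ``Distribution of the minimal distance of random linear codes,'' arXiv:1912.12833.
\bibitem{happel} D. Happel, ``Triangulated categories in the representation theory of finite dimensional algebras,'' Cambridge University Press, 1988.
\bibitem{HL} T. Honold and I. Landjev, ``Linear codes over finite chain rings,'' Electronic Journal of Combinatorics 7 (2000).
\bibitem{HWW} A.-L. Horlemann, V. Weger and N. Willenborg, ``On the density of codes over finite chain rings,'' arXiv:2212.09568.
\bibitem{huang} Y. Huang, ``Commuting matrices via commuting endomorphisms,'' arXiv:2404.19483.
\bibitem{HJ} Y. Huang and R. Jiang, ``Motivic Coh and Quot zeta functions of singular curves,'' arXiv:2312.12528.
\bibitem{levy} P. Levy, ``Varieties of modules for $\Z/2\Z\times\Z/2\Z$,'' Journal of Algebra 318 (2007).
\bibitem{mac} I.G. Macdonald, ``Symmetric functions and Hall polynomials,'' 2nd edition, Oxford University Press, 1995.
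\bibitem{ried} C. Riedtmann, ``Lie algebras generated by indecomposables,'' Journal of Algebra 170 (1994): 526--546.
\bibitem{RRS} C. Riedtmann, M. Rutscho and S.O. Smal\o, ``Irreducible components of module varieties: an example,'' Journal of Algebra 331 (2011).
\bibitem{wiebe} H. Wiebe, ``\"Uber homologische Invarianten lokaler Ringe,'' Mathematische Annalen 179 (1969): 257--274.
\bibitem{wood} J.A. Wood, ``Duality for modules over finite rings and applications to coding theory,'' American Journal of Mathematics 121 (1999): 555--575.
\bibitem{YK} B. Yildiz and S. Karadeniz, ``Linear codes over $\Z_4+u\Z_4$: MacWilliams identities, projections, and formally self-dual codes,'' Finite Fields and Their Applications 27 (2014): 24--40.
\end{thebibliography}
\end{document}
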